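# The Modified Nyström Method in $O(\mathrm{nnz}(A))+\tilde O(k^\omega/\epsilon^2)$ Time

Claude

*Autonomous unpublished manuscript*

**Abstract:** The modified Nyström method approximates a symmetric $n\times n$ matrix $A$ by $CUC^T$, where $C$ consists of columns of $A$. We show that the error $(1+\epsilon)\|A-A_k\|_F$ can be reached with $O(k/\epsilon)$ columns and a matrix $U$ of rank at most $6k$ in time $O(\mathrm{nnz}(A)+k^\omega\epsilon^{-2}\log^3(2/\epsilon))$. Here $\omega$ is any constant above the exponent of matrix multiplication. The term $n\cdot\mathrm{poly}(k/\epsilon)$ of earlier bounds disappears. The number of columns has optimal order, and $\epsilon^{-2}$ is already the cost of writing down $U$. We also give a variant of rank $k$ and a sublinear variant for dense kernel matrices.

**Keywords:** Nyström method; CUR decomposition; low-rank approximation; input-sparsity time

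**MSC:** 65F55; 68W20

## 1. Introduction

Given a symmetric matrix $A\in\mathbb R^{n\times n}$, a rank $k$ and $0<\epsilon\le1$, the modified Nyström method seeks a column submatrix $C$ and an intersection matrix $U$ with
$$\|A-CUC^T\|_F\le(1+\epsilon)\|A-A_k\|_F, \tag{1}$$
where $A_k$ is a best rank-$k$ approximation. The conventional Nyström method cannot achieve (1) with a number of columns independent of $n$ [2]. For the modified method, $\Theta(k/\epsilon)$ columns are necessary and sufficient [3], but $C$ and $U$ are more expensive to find. Zhang, Sun, Liu and Chen [1] state (1) with $O(k/\epsilon+k\log k)$ columns and a running time whose main terms are
$$\mathrm{nnz}(A)\log n+nk^2/\epsilon^2+k^3/\epsilon^5 .$$

Boutsidis and Woodruff [4], for CUR, and Clarkson and Woodruff [5], for the symmetric form, obtain $O(k/\epsilon)$ columns and rank $k$ in time $O(\mathrm{nnz}(A)\log n)+n\,\mathrm{poly}(k\log n/\epsilon)$. Song, Woodruff and Zhong [6] compute a CUR decomposition in time $O(\mathrm{nnz}(A))+n\,\mathrm{poly}(k/\epsilon)$. Sharper bounds of this shape are known for unstructured factors [7]. For symmetric positive semidefinite (SPSD) matrices there are sublinear algorithms [8,9], with running time $\tilde O(n(k/\epsilon)^{\omega-1})$ in [9].

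All these bounds multiply $n$ by a polynomial in $k/\epsilon$, and for sparse matrices this term dominates. We remove it and achieve (1) in time
$$O\big(\mathrm{nnz}(A)+k^\omega\epsilon^{-2}\log^3(2/\epsilon)\big).$$
For comparison, the conventional method with $k/\epsilon$ columns spends $O((k/\epsilon)^\omega)$ operations on its pseudoinverse. Our contributions are the following.

- We prove this bound with $O(k/\epsilon)$ columns and $\mathrm{rank}(U)\le6k$ (Theorem 1). Whatever the value of $\epsilon$, only matrices of order at most $6k$ are factorized.
- We obtain rank $k$ in time $O(\mathrm{nnz}(A))+\mathrm{poly}(k/\epsilon)$ (Theorem 2).
- For dense SPSD matrices with $k/\epsilon\le n$, we obtain the guarantees of Theorem 1 in time $\tilde O(nk^{\omega-1}/\epsilon)$ (Theorem 3).

As in [9], we use sketches with constant distortion and an additive error of order $\epsilon\|A-A_k\|_F^2/k$. As in the work of Chenakkod and Dereziński [10], we run the power method on a sketch. The main new ingredient is a property of $3k$-dimensional subspaces that implies relative error $1+\epsilon$ and yet survives constant distortion on either side of the matrix (Lemma 1).

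Section 2 fixes notation, Section 3 develops the tools, and Section 4 presents the algorithm and the theorems. Section 5 compares the bounds, and Section 6 concludes. The appendices contain the cited results and the proofs of the theorems.

## 2. Notation and Preliminaries

Throughout, $k\le n$, $d=\lceil k/\epsilon\rceil$, $L=\log(2d)$ and $\kappa=1.05$. The Moore–Penrose inverse is $X^\dagger$, and "projector" means orthogonal projector. For a $p\times q$ matrix, let $\mathrm{sz}(X)=\mathrm{nnz}(X)+p+q$. In bounds involving $\mathrm{nnz}(A)$, we assume that zero rows and columns have been deleted, so $\mathrm{nnz}(A)\ge n$.

Define the head and the tail of $X$ by
$$h(X)=\sum_{i\le k}\sigma_i^2(X)=\max_P\|PX\|_F^2,\qquad \tau(X)=\sum_{i>k}\sigma_i^2(X)=\min_P\|(I-P)X\|_F^2,$$
where $P$ ranges over projectors of rank at most $k$. Both are invariant under transposition and do not increase when $X$ is multiplied by a projector. If $Y$ and $Z$ have orthogonal row spaces, or orthogonal column spaces, the variational formulas give
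$$h(Y+Z)\le h(Y)+\|Z\|_F^2,\qquad \tau(Y)+\tau(Z)\le\tau(Y+Z)\le\tau(Y)+\|Z\|_F^2. \tag{2}$$
For a random matrix $T$ they also give
$$\mathbb E\,TT^T\preceq I\quad\Longrightarrow\quad\mathbb E\,\tau(XT)\le\tau(X). \tag{3}$$

**Definition 1** (compare [11]). A matrix $Y$ is a *$\lambda$-sketch* of $X$ if $XX^T\preceq\kappa YY^T+\lambda I$ and $YY^T\preceq\kappa XX^T+\lambda I$.

For this it suffices that $YY^T+\lambda I$ lie between $0.96$ and $1.04$ times $XX^T+\lambda I$.

**Definition 2.** A subspace of dimension at most $3k$, with projector $P$, is *$(\alpha,\xi)$-balanced* for $X$ if
$$h((I-P)X)\le\alpha\,\tau(PX)+\xi .$$

**Probability.** We fix small constants $\gamma,\delta\in(0,1)$, on which implied constants may depend. An event is *likely* if it has probability at least $1-\delta$. Each proof intersects an absolute constant number of likely events, and we rescale $\delta$ without comment. Bounds on expected size or time become worst-case bounds by Markov's inequality, if overlong runs are aborted.

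**Costs.** We count exact real operations and random draws. As in [7], an eigendecomposition of order $p$ is charged $O(p^\omega)$. Let $\mu\ge d^2$ bound the cost of any matrix product in which two dimensions are at most $d$ and the third is at most $k$. Put
$$\mathcal T=k^{2\gamma}L^3\mu+k^\omega .$$
Our $\omega$ is strictly above the exponent of matrix multiplication; for example, $\omega=2.38$ is allowed. For small enough $\gamma$, partitioning into $k\times k$ blocks therefore gives $\mu=O(d^2k^{\omega-2-3\gamma})$, and so
$$\mathcal T=O\big(k^\omega\epsilon^{-2}\log^3(2/\epsilon)\big). \tag{4}$$

## 3. Main Lemmas and Theorems

The first lemma shows that balance implies a small error, passes through sketches, and passes from the row side to the column side.

**Lemma 1.** *Let $0\le\alpha\le1$, and let $\mathcal V$ be a subspace with projector $P$.*

*(a) If $\mathcal V$ is $(\alpha,\xi)$-balanced for $X$, then $\|(I-P)X\|_F^2\le\tau(X)+\xi$.*

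*(b) If $\mathcal V$ is $(\alpha,\xi)$-balanced for a $\lambda$-sketch $Y$ of $X$, then it is $(\kappa^2\alpha,\ \kappa\xi+4k\lambda)$-balanced for $X$.*

*(c) If $\mathcal V$ is $(\alpha,\xi)$-balanced for $X^T$ and $XP+\Xi$ has rank at most $3k$, then the range of $XP+\Xi$ is $(\alpha,\ \xi+2\|\Xi\|_F^2)$-balanced for $X$.*

**Proof.** (a) By balance and (2),
$$\|(I-P)X\|_F^2=h((I-P)X)+\tau((I-P)X)\le\xi+\tau(PX)+\tau((I-P)X)\le\xi+\tau(X).$$

(b) Monotonicity of eigenvalues gives $h((I-P)X)\le\kappa h((I-P)Y)+k\lambda$. The sum defining $\tau(PY)$ has at most $2k$ nonzero terms, so also $\tau(PY)\le\kappa\tau(PX)+2k\lambda$. Combine these with the balance inequality for $Y$.

(c) Let $P'$ be the projector onto the range of $XP+\Xi$, and put $Z=(I-P')XP=-(I-P')\Xi$. The two terms in $(I-P')X=(I-P')X(I-P)+Z$ have orthogonal row spaces. The two terms in $XP=P'XP+Z$ have orthogonal column spaces. By (2),
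$$h((I-P')X)\le h(X(I-P))+\|\Xi\|_F^2,\qquad \tau(XP)\le\tau(P'X)+\|\Xi\|_F^2 .$$
The hypothesis $h(X(I-P))\le\alpha\tau(XP)+\xi$ finishes the proof. □

Subspace iteration finds a balanced subspace in logarithmically many steps, with no assumption on spectral gaps. The convergence estimate in the proof is standard; see [12].

**Lemma 2.** *Let $H$ have at most $m$ rows, where $m\ge3k$, and let $\Omega$ be a standard Gaussian matrix with $3k$ columns. For a suitable $q=O(\log m)$, it is likely that the range $\mathcal V$ of $(HH^T)^q\Omega$ is $(\kappa^2/2,0)$-balanced for $H$.*

**Proof.** If $\mathrm{rank}(H)\le3k$, then $\mathcal V=\mathrm{range}(H)$ almost surely and the claim is trivial.

Otherwise, work inside $\mathrm{range}(H)$, in an eigenbasis of $G=HH^T=\mathrm{diag}(\Lambda_1,\Lambda_2)$. Here $\Lambda_1$ holds the $3k$ largest eigenvalues, the smallest of which is $\theta$. Partition $\Omega$ accordingly and put $N=\Omega_2\Omega_1^{-1}$. The norm of each row of $\Omega_1^{-1}$ is distributed as $1/|z|$ with $z$ standard normal. Hence it is likely that $1+\|N\|_2^2\le\mathrm{poly}(m)\le\kappa^{2q}$.

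We have $\mathcal V=\{G^q(y,Ny):y\in\mathbb R^{3k}\}$. Let $x=(x_1,x_2)$ be a unit vector.

- If $x\perp\mathcal V$, then $G^qx=(-N^Ty,y)$ with $y=\Lambda_2^qx_2$. Thus $x^TG^{2q}x\le(\kappa\theta)^{2q}$, and Jensen's inequality gives $x^TGx\le\kappa\theta$.
- If $x\in\mathcal V$, then $G^{-q}x=(y,Ny)$ with $y=\Lambda_1^{-q}x_1$. Thus $x^TG^{-2q}x\le(\kappa/\theta)^{2q}$, and Jensen's inequality gives $x^TGx\ge\theta/\kappa$.

The projector $P$ onto $\mathcal V$ therefore satisfies $h((I-P)H)\le k\kappa\theta$ and $\tau(PH)\ge2k\theta/\kappa$. □

Next we construct sketches of width close to $d$ in linear time. The first stage uses the block argument of Cohen, Nelson and Woodruff [13]. The second is ridge leverage score sampling [11].

**Lemma 3.** *There is a procedure $T=\mathrm{Compress}(X)$ that runs in time $O(\mathrm{sz}(X)+d^2)$ and returns a matrix with $O(k^\gamma dL)$ columns and $O(1)$ nonzeros per row. It is likely that $XT$ is a $(\tau(X)/d)$-sketch of $X$ and that $\tau(XT)=O(\tau(X))$.*

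**Proof.** Put $\lambda=\tau(X)/d$ and $\eta=0.01$. The procedure does not need to know $\lambda$. For any $Y$, let $\Psi_Y=Y^T((YY^T+\lambda I)^\dagger)^{1/2}$, so that $\|\Psi_Y\|_2\le1$. If $\|\Psi_Y^T(TT^T-I)\Psi_Y\|_2\le\eta'$, then $YTT^TY^T+\lambda I$ lies within a factor $1\pm\eta'$ of $YY^T+\lambda I$. We then say that $T$ has distortion $\eta'$ on $Y$.

*Stage 1.* We have $\|\Psi_X\|_F^2\le k+d\le2d$. Let $S_1$ be a CountSketch with $O(d^2)$ rows, and put $\Psi'=S_1\Psi_X$. By Theorem A2 and Markov's inequality, it is likely that
$$\|\Psi'^T\Psi'-\Psi_X^T\Psi_X\|_F\le\eta,\qquad\|\Psi'\|_F^2\le2d/\delta .$$

Split the SVD of $\Psi'$ into $O(d)$ blocks of $d$ consecutive singular values, the last block possibly shorter. Let block $j$ have left singular vectors $W_j$ and largest singular value $a_j$. Then
$$\sum_ja_j^2\le\|\Psi'\|_2^2+\|\Psi'\|_F^2/d\le4/\delta .$$

Take $S_2$ from Theorem A1 for dimension $2d$, with $n'=O(d^{1+\gamma/10})$ rows. By a union bound over the $O(d^2)$ pairs of blocks, it is likely that $\|W_i^T(S_2^TS_2-I)W_j\|_2\le\eta\delta/4$ for all $i,j$. Consequently
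$$\|\Psi'^T(S_2^TS_2-I)\Psi'\|_2\le\frac{\eta\delta}4\sum_ja_j^2\le\eta .$$

Thus $T'=(S_2S_1)^T$ has distortion $2\eta$ on $X$. By (3), it is likely that $Y=XT'$ satisfies $\tau(Y)\le\tau(X)/\delta$. If $k\ge d^{1/10}$, then $n'=O(k^\gamma d)$ and we return $T'$.

*Stage 2.* Now $k<d^{1/10}$ and $n'=O(d^{1.1})$. Let $S_3$ be a CountSketch with $O(k^2)$ rows that preserves the rank-$3k$ projection costs of $Y$ within $1\pm\frac12$ (Theorem A2). Apply Lemma 2 to $(S_3Y)^T$, and let $Z$ be an orthonormal basis of the resulting subspace. This takes time $O(\mathrm{sz}(Y)+n'k^3L)$. By Lemma 1(a), the matrix $E=Y(I-ZZ^T)$ satisfies
$$\|E\|_F^2\le2\tau(S_3Y)\le3\tau(Y)\le3d\lambda/\delta .$$

We next estimate the norms of the columns $e_i$ of $E$. For each of five independent CountSketches $\Phi$ with $s=\Theta(\sqrt d)$ rows, compute $\Phi E=\Phi Y-(\Phi YZ)Z^T$ in time $O(\mathrm{sz}(Y)+sn'k)$. Let $w_i$ be the median of the five values $\|\Phi e_i\|^2$. By Theorem A2 and Chebyshev's inequality, $w_i=(1\pm\frac12)\|e_i\|^2$ except with probability $10(8/s)^3$. So it is likely that all $n'$ estimates are accurate.

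Let $z_i^T$ be row $i$ of $Z$. Column $i$ of $Y$ is $y_i=[Y,\sqrt\lambda I]\,(Zz_i,\ e_i/\sqrt\lambda)$. Hence the squared norm of row $i$ of $\Psi_Y$ is
$$y_i^T(YY^T+\lambda I)^\dagger y_i\le\|z_i\|^2+\frac{\|e_i\|^2}\lambda\le\|z_i\|^2+\frac{9d}\delta\cdot\frac{w_i}{\sum_jw_j}.$$
The terms involving $e_i$ and $w_i$ are omitted when $E=0$, which includes the case $\lambda=0$.

The right-hand sides are known and sum to $O(d)$. Theorem A3 with $t=O(L)$ thus gives a weighted selection $T''$ of $O(dL)$ columns with distortion $\eta$ on $Y$. Return $T=T'T''$. The combined distortion is below $0.04$, and (3) gives the tail bound. Every step costs $O(\mathrm{sz}(X)+d^2)$. □

The last tool solves a least-squares problem with $\rho$ unknowns from $O(\rho/\epsilon)$ rows. This row count is due to Chen and Price [14], who use a barrier method. Algorithm 1 attains it with a few matrix products, by recursing on the directions that a small sample misses. A similar geometric reduction is used in [15] to find linearly independent rows.

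**Algorithm 1** $\mathrm{SparseDual}(W,\epsilon)$

1. **Input:** $W\in\mathbb R^{p\times\rho}$ with orthonormal columns and rows $w_i^T$. If $\rho=0$, return the empty matrix.
2. Draw $s=\lceil32\rho/\epsilon\rceil$ independent indices with probabilities $p_i=\|w_i\|^2/\rho$. Let $D$ be diagonal, where each draw of $i$ adds $1/(sp_i)$ to $D_{ii}$. Redraw until $\|W^TDW-I\|_F^2\le\rho/16$.
3. Let $[O_1,O_2]$ be an orthonormal eigenbasis of $W^TDW$, where $O_2$ belongs to the eigenvalues below $\frac12$. Put $W_j=WO_j$.
4. Set $F_1=DW_1(W_1^TDW_1)^{-1}$ and $F_2=\mathrm{SparseDual}(W_2,\epsilon/2)$.
5. **Output:** $F=F_1O_1^T+(F_2-F_1W_1^TF_2)O_2^T$.

**Lemma 4.** *The output of Algorithm 1 has at most $66\rho/\epsilon$ nonzero rows and satisfies $F^TW=I$. For every fixed $E$ with $W^TE=0$,*
$$\mathbb E\|F^TE\|_F^2\le\epsilon\|E\|_F^2 .$$
*The dimension $\rho$ falls by a factor of at least four in each recursive call, and Step 2 takes at most two trials in expectation.*

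**Proof.** We use induction on $\rho$, for all $0<\epsilon\le1$ at once. For one trial of Step 2 and any fixed $X$ with rows $x_i^T$,
$$\mathbb E\|W^T(D-I)X\|_F^2\le\frac1s\sum_{p_i>0}\frac{\|w_i\|^2\|x_i\|^2}{p_i}\le\frac\epsilon{32}\|X\|_F^2. \tag{5}$$
Taking $X=W$ shows that a trial is accepted with probability at least $\frac12$. After acceptance, at most $\rho/4$ eigenvalues are below $\frac12$. The number of nonzero rows is therefore at most $33\rho/\epsilon+66(\rho/4)/(\epsilon/2)=66\rho/\epsilon$.

Since $W_1^TDW_2=0$, we have $F_1^T[W_1,W_2]=[I,0]$. It follows that $F_2'=F_2-F_1W_1^TF_2$ satisfies $F_2'^T[W_1,W_2]=[0,I]$. Hence $F^TW=I$.

Conditioning on acceptance at most doubles the bound (5), and $\|(W_1^TDW_1)^{-1}\|_2\le2$. Thus $\mathbb E\|F_1^TE\|_F^2\le\frac\epsilon4\|E\|_F^2$.

Finally, $F_2'^TE=F_2^TE'$, where $E'=E-W_1F_1^TE$. This matrix is fixed before the recursive call. It satisfies $W_2^TE'=0$ and $\|E'\|_F^2=\|E\|_F^2+\|F_1^TE\|_F^2$. By induction,
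$$\mathbb E\|F^TE\|_F^2\le\Big(\frac\epsilon4+\frac\epsilon2\Big(1+\frac\epsilon4\Big)\Big)\|E\|_F^2\le\epsilon\|E\|_F^2.\qquad□$$

We cannot afford to write down a dense $n\times k$ matrix. We therefore need Lemma 4 for a subspace given by an unevaluated product $BN$. Estimating row norms with $O(1)$ Gaussian vectors, as we do below, is a known device; see [7].

**Lemma 5.** *Let $B\in\mathbb R^{n\times b}$ with $b=O(k^\gamma dL)$, let $N$ have at most $6k$ columns, and let $P$ be the projector onto $\mathrm{range}(BN)$. Each of the following procedures takes time $O(\mathrm{sz}(B)+\mathcal T)$.*

*(a) $\mathrm{Basis}(BN)$ returns an unevaluated product $Q=BN'$. It is likely that $\mathrm{range}(Q)=\mathrm{range}(BN)$ and $\frac12I\preceq Q^TQ\preceq2I$.*

*(b) For such a $Q$, $\mathrm{Dual}(Q)$ returns a matrix $F$ with $O(d)$ nonzero rows. For each fixed $X$, it is likely that $F^TQ=I$ and*
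$$\|(QF^T-P)X\|_F^2=O(\epsilon)\,\|(I-P)X\|_F^2 .$$

**Proof.** (a) Take $S$ from Theorem A1, with $O(k^{1+\gamma})$ rows and distortion $\frac12$. Compute $(SB)N$. From the eigendecomposition of its Gram matrix, choose combinations $N'$ of the columns of $N$ such that $SBN'$ is an orthonormal basis of $\mathrm{range}(SBN)$. The embedding property gives both claims.

(b) Let $q_i^T$ be the rows of $Q$. Let $\Gamma$ be a standard Gaussian matrix with $g=\lceil4/\gamma\rceil$ columns, and compute $B(N'\Gamma)$. This yields the numbers $\|q_i^T\Gamma\|^2/g=\chi_i\|q_i\|^2$. For $q_i\ne0$, the variable $g\chi_i$ is chi-square with $g$ degrees of freedom. In particular,
$$\mathbb E\chi_i^{-1}\le2,\qquad\Pr[\chi_i<\theta]\le(e\theta)^{g/2}.$$

Let $s=Kk^\gamma/\epsilon$ for a large constant $K$. Draw $D$ as in Theorem A3, with $\pi_i=\min(1,s\chi_i\|q_i\|^2)$. Since $\|Q\|_F^2\le12k$, the expected number of nonzeros of $D$ is $O(k^\gamma d)$.

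We claim it is likely that $G=Q^TDQ\succeq\frac14I$. Call $i$ bad if $\chi_i<\theta=\theta_0k^{-\gamma/2}$, where $\theta_0$ is a small constant. This has probability at most $(e\theta_0)^2/k$. So it is likely that the bad rows have total squared norm at most $\frac18$, in which case the other rows have Gram matrix at least $\frac38I$. Apply Theorem A3 to those rows, scaled by $1/\sqrt2$, with $\eta=\frac1{16}$ and $t=s\theta\ge K\theta_0k^{\gamma/2}$. For large $K$ this proves the claim.

Evaluate $Q$ on the sampled rows only. Form $W=D^{1/2}QG^{-1/2}$, which has orthonormal columns. Run Algorithm 1 on the sampled rows of $W$ to obtain $F_0$, padded with zero rows, and return $F=D^{1/2}F_0G^{-1/2}$. Then $F^TQ=I$.

Put $E=(I-P)X$, with rows $e_i^T$. Then $(QF^T-P)X=QF^TE$, and
$$F^TE=G^{-1}Q^TDE+G^{-1/2}F_0^T(I-WW^T)D^{1/2}E .$$
For the first term, $Q^TE=0$ gives
$$\mathbb E\|Q^TDE\|_F^2=\sum_{q_i\ne0}\mathbb E[\pi_i^{-1}-1]\,\|q_i\|^2\|e_i\|^2\le\frac2s\|E\|_F^2 .$$
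For the second term, we have $\mathbb E\|D^{1/2}E\|_F^2\le\|E\|_F^2$, and Lemma 4 applies conditionally on $D$. By Markov's inequality, it is likely that both terms have squared norm $O(\epsilon)\|E\|_F^2$.

As for the cost, the sparse products and the extraction of rows take time $O(\mathrm{sz}(B)+k^\gamma db)$. The largest dense product has dimensions $O(k^\gamma d)$, $b$ and $6k$, and costs $O(k^{2\gamma}L\mu)$. Algorithm 1 has $O(L)$ levels, each costing $O(k^\gamma\mu)$ apart from its eigendecomposition. The eigendecompositions cost $O(k^\omega)$ in total. □

## 4. Fast Modified Nyström Method

### 4.1. Description of the Algorithm

Algorithm 2 has three phases. It first finds a balanced subspace from a small two-sided sketch. It then performs two sampled regressions, in the manner of CUR algorithms [4,6], to pass to actual columns of $A$. Finally, it estimates the intersection matrix from two independent samples and symmetrizes it, as in [1]. We carry out this last phase in a well-conditioned basis of dimension at most $6k$.

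A product $AF$, where $F$ has $O(d)$ nonzero rows, is never evaluated. It is stored as those rows together with the matching columns of $A$.

**Algorithm 2** Fast modified Nyström

1. **Input:** a symmetric matrix $A$, a rank $k$ and an accuracy $\epsilon$.
2. Set $B=A\cdot\mathrm{Compress}(A)$ and $H=B^T\cdot\mathrm{Compress}(B^T)$.
3. Compute $V=(HH^T)^q\Omega$ as in Lemma 2, multiplying from right to left.
4. Set $Q_1=\mathrm{Basis}(BV)$ and $F_1=\mathrm{Dual}(Q_1)$.
5. Set $Q_2=\mathrm{Basis}(AF_1)$ and $F_2=\mathrm{Dual}(Q_2)$.
6. Let $C$ hold the columns of $A$ indexed by the nonzero rows of $[F_1,F_2]$. Set $Q=CN=\mathrm{Basis}(A[F_1,F_2])$.
7. Draw $F_3$ and $F_4$ independently by $\mathrm{Dual}(Q)$. Put $\widehat M=F_3^TAF_4$ and $M=(\widehat M+\widehat M^T)/2$. If $A$ is known to be SPSD, replace the negative eigenvalues of $M$ by zero.
8. **Output:** $C$ and $U=NMN^T$.

### 4.2. Analysis of Running Time

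1. Step 2 takes time $O(\mathrm{nnz}(A)+d^2)$ by Lemma 3, and $\mathrm{nnz}(B)=O(\mathrm{nnz}(A))$.
2. Both dimensions of $H$ are $O(k^\gamma dL)$. Step 3 consists of $O(L)$ products, each of cost $O(k^{2\gamma}L^2\mu)$.
3. Each call to Basis or Dual takes time $O(\mathrm{nnz}(A)+\mathcal T)$ by Lemma 5.
4. The matrix $\widehat M$ involves an $O(d)\times O(d)$ submatrix of $A$. Computing $\widehat M$, $M$ and $U$ takes time $O(\mathrm{nnz}(A)+\mu+k^\omega)$.

The total is $O(\mathrm{nnz}(A)+\mathcal T)$.

The analysis in [1] counts factorizations separately from products, because they are harder to parallelize. Here the only factorizations are eigendecompositions of order at most $6k$. With classical methods they cost $O(k^3)$ altogether, independently of $n$ and $\epsilon$.

### 4.3. Error Bound

Our main result is the following.

**Theorem 1.** *Let $A\in\mathbb R^{n\times n}$ be symmetric, $1\le k\le n$ and $0<\epsilon\le1$. Run Algorithm 2 with accuracy a sufficiently small constant multiple of $\epsilon$. With probability at least $0.99$, it returns a matrix $C$ of $O(k/\epsilon)$ columns of $A$ and a symmetric $U$ of rank at most $6k$ such that*
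$$\|A-CUC^T\|_F^2\le(1+\epsilon)\|A-A_k\|_F^2 .$$
*For SPSD input, $U$ is SPSD. The running time is*
$$O(\mathrm{nnz}(A)+\mathcal T)=O\big(\mathrm{nnz}(A)+k^\omega\epsilon^{-2}\log^3(2/\epsilon)\big).$$

The theorem of [1] places no restriction on the rank of $U$. If rank $k$ is required, the additive term can still be kept independent of $n$.

**Theorem 2.** *The guarantees of Theorem 1 can be obtained with $\mathrm{rank}(U)\le k$ in time $O(\mathrm{nnz}(A))+\mathrm{poly}(k/\epsilon)$.*

For a dense kernel matrix, most entries need not be read.

**Theorem 3.** *Let $A$ be SPSD, with unit-cost access to its entries. The guarantees of Theorem 1 can be obtained from $O(nk\epsilon^{-1}\log^2(2n))$ entries, in time*
$$O\big(nk\epsilon^{-1}\log^2(2n)+nk^{\omega-1}+k^\omega\epsilon^{-2}\log^3(2/\epsilon)\big).$$

## 5. Comparison with Earlier Bounds

Table 1 compares worst-case bounds. We have not run experiments, and we make no claim about floating-point behavior.

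**Table 1.** Algorithms with relative Frobenius error $1+\epsilon$.

| Method | Columns | Rank | Time |
|---|---|---|---|
| [1] (main terms) | $O(k/\epsilon+k\log k)$ | unrestricted | $\mathrm{nnz}(A)\log n+nk^2/\epsilon^2+k^3/\epsilon^5$ |
| [4] (CUR), [5] | $O(k/\epsilon)$ | $k$ | $O(\mathrm{nnz}(A)\log n)+n\,\mathrm{poly}(k\log n/\epsilon)$ |
| [6] (CUR) | $O(k/\epsilon+k\log k)$ | $k$ | $O(\mathrm{nnz}(A))+n\,\mathrm{poly}(k/\epsilon)$ |
| Theorem 1 | $O(k/\epsilon)$ | $6k$ | $O(\mathrm{nnz}(A))+\tilde O(k^\omega/\epsilon^2)$ |
| Theorem 2 | $O(k/\epsilon)$ | $k$ | $O(\mathrm{nnz}(A))+\mathrm{poly}(k/\epsilon)$ |
| [9] (SPSD) | general factors | $k$ | $\tilde O(n(k/\epsilon)^{\omega-1})$ |
| Theorem 3 (SPSD) | $O(k/\epsilon)$ | $6k$ | $\tilde O(nk/\epsilon+nk^{\omega-1}+k^\omega/\epsilon^2)$ |

For general symmetric input, $\Omega(\mathrm{nnz}(A))$ time is necessary, since one unread pair of entries may dominate the matrix. For large $n$, $\Omega(k/\epsilon)$ columns are necessary [3], so writing $U$ as an array takes time $\Omega(k^2/\epsilon^2)$. For this output format, Theorem 1 is therefore optimal up to a factor $k^{\omega-2}\log^3(2/\epsilon)$ in its additive term.

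The gap narrows when $k\le d^{0.3}$, because then $\mu=d^{2+o(1)}$ by fast rectangular multiplication [16]. In that range the running time is $O(\mathrm{nnz}(A)+(k/\epsilon)^{2+\beta})$ for every fixed $\beta>0$.

## 6. Conclusions

A relative-error modified Nyström approximation with $O(k/\epsilon)$ columns needs only linear work on the input, plus dense products of dimensions about $k/\epsilon$, $k/\epsilon$ and $k$. The extra $2k$ dimensions of a balanced subspace compensate for constant distortion, so no $(1\pm\epsilon)$ subspace embedding is required. We leave open whether the running time of Theorem 1 can be attained with rank exactly $k$.

## Appendix A. Key Theorems Used in the Proofs

**Theorem A1** (Cohen [17]). *Fix $\beta,\eta,\delta'>0$. For every $p\ge1$, there is a random sparse sign matrix $S$ with $O(p^{1+\beta})$ rows, $O(1)$ nonzeros per column and $\mathbb E\,S^TS=I$, with the following property. For each fixed $W$ with at most $p$ orthonormal columns, $\|W^T(S^TS-I)W\|_2\le\eta$ with probability at least $1-\delta'p^{-2}$.*

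A *CountSketch* has one random sign in each column, placed in an independent, uniformly chosen row.

**Theorem A2** ([18,19]). *A CountSketch $S$ with $s$ rows satisfies $\mathbb E\,S^TS=I$ and*
$$\mathbb E\|X^T(S^TS-I)Y\|_F^2\le2\|X\|_F^2\|Y\|_F^2/s .$$
*For $0<\eta\le\frac12$, a suitable $s=O(r^2/\eta^2)$ and fixed $X$, it is likely that $\|SX(I-P)\|_F^2=(1\pm\eta)\|X(I-P)\|_F^2$ for all projectors $P$ of rank at most $r$.*

**Theorem A3** (matrix Chernoff bound [20]). *Let $\Psi$ have rows $\psi_i^T$, rank at most $p$ and $\|\Psi\|_2\le1$. Let $D$ be diagonal with independent entries, where $D_{ii}=1/\pi_i$ with probability $\pi_i$ and $D_{ii}=0$ otherwise. If $\pi_i\ge\min(1,t\|\psi_i\|^2)$ and $0<\eta\le1$, then*
$$\Pr\big[\|\Psi^T(D-I)\Psi\|_2>\eta\big]\le2p\,e^{-\eta^2t/3}.$$

This form follows from the usual one by working in the row space of $\Psi$, adding $I-\Psi^T\Psi$, and splitting the deterministic summands into pieces of norm at most $1/t$. The associated *weighted selection* consists of the nonzero columns of $D^{1/2}$.

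**Theorem A4** ([8], Lemmas 2 and 4, based on [21]). *Let $A$ be SPSD, $\nu_0=\mathrm{tr}(A-A_k)/k$ and $\ell_i=(A(A+\nu_0I)^\dagger)_{ii}$. Then $\sum_i\ell_i\le2k$. From $O(nk\log(2k))$ entries and in time $O(nk^{\omega-1})$, one can compute numbers $\tilde\ell_i$ for which it is likely that $\ell_i\le\tilde\ell_i\le3\ell_i$ for all $i$.*

Our choice of $\omega$ absorbs the factors of $\log k$ in the time bound of [8].

## Appendix B. Proof of Theorem 1

The column count and the rank bound hold by construction. The running time follows from Section 4.2 and (4). Write $\tau_A=\tau(A)$. We prove the error bound $(1+O(\epsilon))\tau_A$, after which it suffices to rescale $\epsilon$.

**The subspace.** By Lemma 3, $B$ is a $(\tau_A/d)$-sketch of $A$, and $H$ is an $O(\tau_A/d)$-sketch of $B^T$. Since $k/d\le\epsilon$, we obtain in turn:

- $\mathrm{range}(V)$ is $(\kappa^2/2,0)$-balanced for $H$, by Lemma 2;
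- $\mathrm{range}(V)$ is $(\kappa^4/2,O(\epsilon\tau_A))$-balanced for $B^T$, by Lemma 1(b);
- $\mathrm{range}(BV)$ is $(\kappa^4/2,O(\epsilon\tau_A))$-balanced for $B$, by Lemma 1(c) with $\Xi=0$.

One more use of Lemma 1(b) shows that
$$\mathrm{range}(BV)\text{ is }(\kappa^6/2,\ O(\epsilon\tau_A))\text{-balanced for }A. \tag{6}$$
So far we have not used that $A$ is square or symmetric. Let $P_j$ be the projector onto $\mathrm{range}(Q_j)$. As $\kappa^6<2$, Lemma 1(a) gives
$$\|(I-P_1)A\|_F^2\le(1+O(\epsilon))\tau_A. \tag{7}$$

**The columns.** By Lemma 5(b), for $j=1,2$,
$$\|A-Q_jF_j^TA\|_F^2=\|(I-P_j)A\|_F^2+\|(Q_jF_j^T-P_j)A\|_F^2\le(1+O(\epsilon))\|(I-P_j)A\|_F^2 .$$
Since $P_2$ projects onto $\mathrm{range}(AF_1)$ and $A$ is symmetric,
$$\|(I-P_2)A\|_F\le\|A-AF_1Q_1^T\|_F=\|A-Q_1F_1^TA\|_F .$$
Thus $\widehat A=Q_2(AF_2)^T$ has squared error at most $(1+O(\epsilon))\tau_A$.

Let $P$ be the projector onto $\mathrm{range}(Q)=\mathrm{range}[AF_1,AF_2]$, and put $R=A-PAP$. We have $P\widehat AP=\widehat A$ and $PRP=0$, so
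$$\|R\|_F^2+\|PAP-\widehat A\|_F^2=\|A-\widehat A\|_F^2\le(1+O(\epsilon))\tau_A. \tag{8}$$

**The intersection matrix.** For $j=3,4$, put $\Delta_j=QF_j^T-P$. Then $\Delta_jP=0$, and hence
$$Q\widehat MQ^T-PAP=(P+\Delta_3)R(P+\Delta_4)^T=PR\Delta_4^T+\Delta_3R(P+\Delta_4)^T .$$
Apply Lemma 5(b) to $F_4$ with $X=R$. Then apply it to $F_3$ with $X=R(P+\Delta_4)^T$, which is independent of $F_3$ and has norm $O(\|R\|_F)$. The displayed difference therefore has squared norm $O(\epsilon)\|R\|_F^2$.

Write $PAP=QM^\star Q^T$ with $M^\star=Q^\dagger A(Q^\dagger)^T$. The matrix $M$ is the Frobenius projection of $\widehat M$ onto the symmetric matrices, or onto the SPSD cone in the SPSD case. In either case the set is closed and convex and contains $M^\star$. As $\frac12I\preceq Q^TQ\preceq2I$, it follows that
$$\|M-M^\star\|_F^2\le\|\widehat M-M^\star\|_F^2=O(\epsilon)\|R\|_F^2. \tag{9}$$
Finally, $CUC^T=QMQ^T$. By (8) and (9),
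$$\|A-CUC^T\|_F^2=\|R\|_F^2+\|Q(M-M^\star)Q^T\|_F^2\le(1+O(\epsilon))\tau_A .$$
Only a constant number of likely events were used, so a small enough $\delta$ gives success probability $0.99$. □

## Appendix C. Proofs of Theorems 2 and 3

**Proof of Theorem 2.** We may assume that $\epsilon$ is small. Make three changes to Algorithm 2.

1. In Step 2, replace both calls to Compress by transposed CountSketches with $O(d^2)$ rows. In Step 3, let $V$ hold the top $k$ left singular vectors of $H$.
2. In Step 6, let Basis use a CountSketch with $O(d^2)$ rows. By Theorem A2, it is then likely that $\|Q^TQ-I\|_2=O(\epsilon)$.
3. Draw $F_3$ and $F_4$ with accuracy $\epsilon^2$. Output $U=NM_kN^T$, where $M_k$ keeps the $k$ eigenvalues of $M$ of largest magnitude.

The error analysis in Lemma 5 does not depend on $b$, and the supports of $F_3$ and $F_4$ do not enter $C$. So $C$ still has $O(d)$ columns, and the time is $O(\mathrm{nnz}(A))+\mathrm{poly}(d)$.

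Theorem A2, applied to the second sketch, gives
$$\|(I-P_1)B\|_F^2\le\|B(I-VV^T)\|_F^2\le(1+O(\epsilon))\tau(B).$$
Applied to the first sketch, it then gives (7). Thus (8) holds, and now $\widehat A=QXQ^T$ for some $X$ of rank at most $k$. Inequality (9) becomes $\|M-M^\star\|_F=O(\epsilon)\sqrt{\tau_A}$.

By optimality of $M_k$, we have $\|M^\star-M_k\|_F\le\|M^\star-X\|_F+2\|M-M^\star\|_F$. Therefore
$$\|PAP-QM_kQ^T\|_F\le(1+O(\epsilon))\|PAP-\widehat A\|_F+O(\epsilon)\sqrt{\tau_A}.$$
Squaring, adding $\|R\|_F^2$ and using (8) gives the bound $(1+O(\epsilon))\tau_A$. □

**Proof of Theorem 3.** Following [8,9], we read a submatrix of order about $\sqrt{nd}$. Put $\lambda=\tau_A/d$, $\nu=\sqrt\lambda$, $\zeta=\sqrt{nd}/k\ge1$ and $\eta=0.01$.

By the Cauchy–Schwarz inequality, $\nu_0\le\sqrt{n\tau_A}/k=\zeta\nu$. Hence $a/(a+\nu)\le\zeta a/(a+\nu_0)$ for all $a>0$. The squared row norms of $A^{1/2}((A+\nu I)^\dagger)^{1/2}$ are thus bounded by the numbers $\zeta\tilde\ell_i$ from Theorem A4, whose sum is $O(\sqrt{nd})$.

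Use Theorem A3 twice, independently, with $t=O(\log(2n))$. This gives weighted selections $S_1,S_2$, each with $O(\sqrt{nd}\log(2n))$ columns, for which it is likely that
$$\pm A(S_jS_j^T-I)A\preceq\eta(A^2+\nu A),\qquad j=1,2. \tag{10}$$
Put $Y=AS_1$, $G=S_1^TAS_1$ and $X=S_1^TAS_2$. Of these, only $X$ is read. By (3), it is likely that $\tau(Y)$ and $\tau(X)$ are $O(\tau_A)$.

Since $2\nu A\preceq A^2+\lambda I$, inequality (10) shows that $Y$ is a $\lambda$-sketch of $A$. Multiplying (10) by $S_1^T$ on the left and $S_1$ on the right gives, for $j=1$ and $j=2$ respectively,
$$G^2\preceq2Y^TY+\nu G,\qquad\pm(XX^T-Y^TY)\preceq\eta(Y^TY+\nu G).$$
The first inequality and $2\nu G\preceq G^2+\lambda I$ imply $\nu G\preceq2Y^TY+\lambda I$. The second then gives $\pm(XX^T-Y^TY)\preceq3\eta(Y^TY+\lambda I)$. So $X$ is a $\lambda$-sketch of $Y^T$.

Run Steps 2–4 on $X$ in place of $A$. Call the results $Q_0$ and $F_0$, and let $P_0$ be the projector onto $\mathrm{range}(Q_0)$. By (6) and Lemma 1(b), this range is $(\kappa^8/2,O(\epsilon\tau_A))$-balanced for $Y^T$. Lemma 1(a) gives $\|Y(I-P_0)\|_F^2=O(\tau_A)$, and Lemma 5(b) then gives
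$$YF_0Q_0^T=YP_0+\Xi,\qquad\|\Xi\|_F^2=O(\epsilon\tau_A).$$
By Lemma 1(c) and then 1(b), the range of $YF_0=A(S_1F_0)$ is $(\kappa^{10}/2,O(\epsilon\tau_A))$-balanced for $A$. Since $\kappa^{10}<2$, its projector satisfies (7).

Now run Steps 4–8 with $A(S_1F_0)$ in place of $BV$. The rest of Appendix B applies unchanged. As $S_1F_0$ has $O(d)$ nonzero rows, these steps read only $O(d)$ columns of $A$ and take time $O(nd+\mathcal T)$. Reading and processing $X$ takes time $O(nd\log^2(2n)+\mathcal T)$. Adding the cost in Theorem A4 completes the proof. □
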